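# A Product Law for Stochastic Compositional Optimization under Population Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for stochastic compositional optimization (SCO) add a term for the $n$ outer samples to a term for the $m$ inner samples, and they do not involve the dimension $d$. The convex bounds of Pan et al. [2025] assume a convex empirical risk and treat the smoothness $C_f$ of the outer function as a constant. We study what any learner with $T$ first-order queries can achieve when only the population risk is convex. We work on the unit ball, with Lipschitz outer functions and with Lipschitz, smooth inner functions of bounded variance. Once $n,m,d$ exceed a constant and $T$ exceeds a fixed polynomial in them, a fixed small excess risk requires
$$m\gtrsim\min\Big\{C_f^2,\ \frac{d}{\min\{n\log d,\ \log T\}}\Big\},$$
and the same condition without the factor $\log d$ is sufficient. Thus, for non-smooth outer functions, the *product* $nm$ must reach the dimension up to a logarithm, although neither sample has to be large on its own. For such functions we also show that the minimax excess risk is $\Theta(\min\{1,(d/(m\log T))^{1/4}\})$ when $d$ is large, $n\ge m$, $\mathrm{poly}(n,m,d)\le T\le e^{\sqrt d}$ and $m\le(d/\log T)^3$. The lower bounds hold even when the inner Jacobian is a known constant.

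## 1 Introduction

The SCO problem is
$$\min_{x\in\mathcal X}\big\{F(x)=f(g(x))\big\},\qquad f=\mathbb E_\nu f_\nu,\quad g=\mathbb E_\omega g_\omega. \tag{1}$$
A learner receives independent samples $\nu_1,\dots,\nu_n$ and $\omega_1,\dots,\omega_m$. Replacing both expectations by sample means gives the empirical risk $F_S$.

Pan et al. [2025] analyze a framework that contains SCGD [Wang et al., 2017], SCSC [Chen et al., 2021] and COVER [Qi et al., 2021]. For convex $F_S$ and smooth $f_\nu$, their Theorem 4 charges the two samples separately, through terms of order $T/n$ and $T/m$ after $T$ iterations. Their best resulting rate is $n^{-1/4}$. They also conclude that, in the convex setting, the inner Jacobian needs no estimator.

In ordinary stochastic optimization (SO), empirical convexity and smoothness can both be dropped. One pass of SGD has excess risk $O(n^{-1/2})$ for Lipschitz losses with a convex mean, in every dimension. The same holds for SCO if $g$ is known. This leads to our question: **If only $F$ is convex, can the inner and outer samples still be paid for separately and independently of the dimension?**

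For fixed $C_f$ they can. Uniformly in $C_f$ they cannot, and we identify the trade-off that takes over. Our contributions, all for the class in Definition 1, are as follows.

- We prove a lower bound for every learner in terms of $n,m,T,d$ and $C_f$ (Theorem 1). In the hard problems, the inner function only appends a noise vector to $x$.
- We give a learner that needs no outer smoothness (Theorem 2). Together with a one-pass method for smooth outer functions (Theorem 3), it matches the lower bound at fixed accuracy up to a factor $\log d$. It also matches the dependence on the accuracy in the query-limited regime of Corollary 2.
- We show that samples can suffice while queries do not. For non-smooth outer functions and $n=m\asymp d^{3/4}$, the minimax risk with unlimited queries tends to zero. With at most $\exp(d^{1/4})$ queries it is bounded below by a constant.

Our hard problems have convex $F$, but their $F_S$ need not be convex. They do not contradict the theorem of Pan et al. [2025]; they limit how far its hypotheses can be relaxed. When the outer sample is the bottleneck, our bounds leave the accuracy exponent between $1/8$ and $1/4$.

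## 2 Related Work

**Convex SCO.** Wang et al. [2017] assume convexity of the composition and smoothness of the outer function. Zhang and Lan [2020] allow non-smooth outer functions and obtain the optimal complexity $O(\epsilon^{-2})$, but require convex layers with a monotonicity condition. Chayti and Fakhouri [2026] treat a deterministic, convex, non-smooth outer function. The stability analyses of Yang et al. [2023] and Pan et al. [2024; 2025] assume, in the convex setting, that $F_S$ is convex. We know of no published lower bound that couples $n$ and $m$ through the dimension.

**Approximately Convex Optimization.** The closest work is that of Risteski and Li [2016]; see also Belloni et al. [2015] and Singer and Vondrák [2015]. Given values of a Lipschitz convex function up to an adversarial error $\Delta$, they show that polynomially many queries reach accuracy $\epsilon$ when $\Delta$ is below about $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, and that this is tight up to logarithms.

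We borrow their idea of hiding a valley inside a cone, and the exponents in our query bound correspond to theirs. In our problems, however, the oracle is exact and the objective is exactly convex: the perturbation is the learner's own sampling error. We also obtain a sample lower bound that survives unlimited queries, and a matching upper bound at fixed accuracy.

**Techniques.** Random subsets of nearly orthogonal directions come from Feldman [2016]. We use the anytime averaging of Cutkosky [2019], which Dahan and Levy [2025] combined with the STORM estimator [Cutkosky and Orabona, 2019]. Reweighting one Gaussian sample to evaluate a smoothed function at nearby points follows Carmon et al. [2023].

## 3 The Target of Analysis and the Averaging Scheme

### 3.1 The Minimax Excess Risk

Let $d\ge2$ and let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. The letters $c,C$ denote positive universal constants whose values may change. The first three conditions below are normalized versions of Definitions 5 and 6 of Pan et al. [2025].

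**Definition 1 (Problem Class).** *For $C_f\in[1,\infty]$, the class $\mathcal P(C_f)$ consists of problems (1) with continuously differentiable $f_\nu:\mathbb R^{d_1}\to\mathbb R$ and $g_\omega:\mathbb R^d\to\mathbb R^{d_1}$, for any $d_1$, such that:*

- *Each $f_\nu$ is $1$-Lipschitz and has a $C_f$-Lipschitz gradient. The gradient condition is void if $C_f=\infty$.*
- *Each $g_\omega$ is $1$-Lipschitz, and its Jacobian is $1$-Lipschitz in operator norm.*
- *For all $x$, $\mathbb E\|g_\omega(x)-g(x)\|^2\le1$ and $\mathbb E\|\nabla g_\omega(x)-\nabla g(x)\|_{\rm F}^2\le1$.*
- *$F$ is convex on $\mathcal X$.*

**Definition 2 (Minimax Risk).** *A query returns the value and derivative of one sampled function $f_{\nu_i}$ or $g_{\omega_j}$ at any point. A learner may be randomized, makes at most $T$ adaptive queries, and outputs $\hat x\in\mathcal X$. When $T=\infty$, it sees the sampled functions in full. Define*
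$$\mathcal R=\inf_{\rm learners}\ \sup_{\mathcal P(C_f)}\ \mathbb E\big[F(\hat x)-\min_{\mathcal X}F\big].$$

The output $0$ shows that $\mathcal R\le1$. We count queries and do not bound arithmetic. The three algorithms analyzed by Pan et al. [2025] use a constant number of queries per iteration.

### 3.2 The Averaging Scheme

Both upper bounds use the following scheme. They differ in the choice of $\gamma_t$.

**Algorithm 1.** The inputs are a ball $\mathcal X'\subseteq\mathcal X$ centered at $0$, a number of rounds $K$ and a batch size $b$. Set $z_1=x_0=0$. For $t=1,\dots,K$:

1. Set $x_t=\frac1t\sum_{s\le t}z_s$.
2. Let $\hat g_t$ be the mean of $b$ unused inner samples, and set $u_t=\hat g_t(x_t)+(1-\frac1t)(u_{t-1}-\hat g_t(x_{t-1}))$.
3. Choose a direction $\gamma_t$ with $\|\gamma_t\|\le1$.
4. Set $z_{t+1}=\Pi_{\mathcal X'}(z_t-\gamma_t/\sqrt K)$.

Output $x_K$.

Step 2 is the VR-type value estimator of Pan et al. [2025] with $\beta_t=1/t$.

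## 4 Theoretical Analysis: The Lower Bound

Define
$$\Lambda=\min\{n\log d,\ \log(dT)\},\qquad D=d/\Lambda .$$

**Theorem 1 (Lower Bound).** *There are universal constants $c,C_0>0$ such that, if $D\ge C_0$,*
$$\mathcal R\ \ge\ c\,\min\Big\{1,\frac{C_f}{\sqrt m}\Big\}\cdot\min\Big\{1,\Big(\frac Dm\Big)^{1/4},\frac D{\sqrt m}\Big\}.$$
*The hard problems have $d_1\le2d$ and $g_\omega(x)=(x,\xi_\omega)$ with $\|\xi_\omega\|=1$. When $\Lambda=\log(dT)$, their outer function is deterministic.*

**Remark 1.** The product $nm$ arises as follows. The inner sample locates $\mathbb E\xi_\omega$ only to within $m^{-1/2}$. We make the composition convex at the true value and perturb it by about $m^{-1/2}$ at nearby values. At constant accuracy, this perturbation can conceal any one of $\exp(\Omega(d/m))$ descent directions. An outer sample supplies $O(\log d)$ nats about the correct direction, and a query tests $O(d)$ candidates. The learner therefore needs both $n\log d$ and $\log(dT)$ to be of order at least $d/m$.

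**Remark 2.** With the deterministic outer function, $\mathbb E\sup_x|F_S(x)-F(x)|\le m^{-1/2}$. An empirical minimizer thus has excess risk at most $2m^{-1/2}$, but it cannot be found. A violation of empirical convexity as small as the sampling error is enough to defeat every learner with limited queries.

## 5 Theoretical Analysis: Matching Upper Bounds

**Theorem 2 (Non-Smooth Outer Functions).** *Let $1/d\le\epsilon\le1/4$ and $\Gamma=d/(m\epsilon^4)$. If*
$$m\ge\epsilon^{-6},\qquad n\ge\epsilon^{-4}(1+\Gamma),\qquad T\ge C(n+m)md^2e^{\Gamma},$$
*then $\mathcal R\le206\,\epsilon$ for every $C_f\in[1,\infty]$.*

**Remark 3.** The learner computes $\gamma_t$ from a Gaussian smoothing of the objective on a ball of radius $1/(\epsilon\sqrt m)$. Moving the Gaussian within this ball costs $\Gamma/2$ in relative entropy. This one quantity controls both the number of outer samples and the logarithm of the number of queries.

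The smooth case is a short adaptation of anytime averaging.

**Theorem 3 (Smooth Outer Functions).** *If $m\ge2$ and $T\ge2m$, then $\mathcal R\le n^{-1/2}+26\,C_f\,m^{-1/2}$. This is attained by Algorithm 1 with a single-sample Jacobian.*

Combining the three theorems gives the following characterizations.

**Corollary 1 (Product Law).** *For every sufficiently small $\epsilon>0$ there is $C_\epsilon$ such that, when $n,m,d\ge C_\epsilon$ and $T\ge(nmd)^C$,*
$$\mathcal R\le\epsilon\ \Longrightarrow\ m\ge c\min\Big\{C_f^2,\frac d{\min\{n\log d,\log T\}}\Big\},$$
$$m\ge C_\epsilon\min\Big\{C_f^2,\frac d{\min\{n,\log T\}}\Big\}\ \Longrightarrow\ \mathcal R\le\epsilon .$$

**Corollary 2 (Query-Limited Rate).** *Let $d\ge C$, $C_f\ge\sqrt m$, $n\ge m$, $(nmd)^C\le T\le e^{\sqrt d}$ and $m\le(d/\log T)^3$. Then*
$$\mathcal R\asymp\min\Big\{1,\Big(\frac d{m\log T}\Big)^{1/4}\Big\}.$$

**Corollary 3 (High-Dimensional Rate).** *If $D\ge\max\{m,C_0\}$ and $T\ge2m$, then $\mathcal R\asymp n^{-1/2}+\min\{1,C_f/\sqrt m\}$.*

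| Regime | Lower bound | Upper bound |
|---|---|---|
| Corollary 3 | $n^{-1/2}+\min\{1,C_f/\sqrt m\}$ | same order |
| Corollary 2 | $\min\{1,(d/(m\log T))^{1/4}\}$ | same order |
| $C_f=T=\infty$, $D\ge C_0$, $m\le D^3$ | $\min\{1,(d/(nm\log d))^{1/4}\}$ | $(d/(nm))^{1/8}+n^{-1/4}+m^{-1/6}+d^{-1}$ |

Table 1: Minimax excess risk under population convexity, up to constants.

**Remark 4.** If $F_S$ is convex for all samples of all sizes, then $F$ is convex by the law of large numbers. In that case, for $n=m$ and fixed $C_f$, Theorem 3 improves the rate $n^{-1/4}$ of Pan et al. [2025] to $n^{-1/2}$ in one pass. Corollary 3 shows that, under population convexity and in high dimension, neither this rate nor its linear dependence on $C_f$ can be improved. It also extends their finding on Jacobians to all learners: in this regime, no Jacobian estimator improves the order of the worst-case risk.

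## 6 Conclusion

Under population convexity, composition creates a statistical cost that SO does not have. At fixed accuracy, the inner sample must either be of order $C_f^2$, or be large enough that its product with $\min\{n,\log T\}$ reaches $d$, up to a logarithm. The accuracy exponent in the sample-limited regime and the factor $\log d$ remain open.

## Appendix A Proof of Theorem 1

Fix a large universal constant $C_1$ and let $C_0=100C_1^2$. Set
$$\delta=\frac1{10\sqrt m},\quad w=\max\Big\{\frac{C_1}{\sqrt D},\delta\Big\},\quad\rho=\max\Big\{10w,\sqrt{\delta/w}\Big\},\quad\alpha=\rho^2w,$$
and $N=\lfloor e^{dw^2/40}\rfloor$. Since $\Lambda\ge\log d$, these parameters satisfy
$$d^{-1/2}\le w\le\tfrac1{10},\qquad\rho\le1,\qquad\delta\le\alpha\le w,\qquad\log N\ge C_1^2\Lambda/41. \tag{2}$$

### A.1 Two Codes

Write $\bar x=\Pi_{\mathcal X}(x)$ and $H(x)=\sqrt{\|x\|^2+\rho^2}$.

**Lemma 1.** *There are unit vectors $a_1,\dots,a_N\in\mathbb R^d$ such that, for every $x\in\mathbb R^d$, the set*
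$$I(x)=\{v\in[N]:|\langle a_v,\bar x\rangle|>\tfrac w2H(\bar x)\}$$
*has at most $\ell=16/w^2$ elements. For $k=\lceil16\log N\rceil$, there are $b_1,\dots,b_N\in\{\pm k^{-1/2}\}^k$ at pairwise distance at least $1$.*

*Proof.* Draw the $a_v$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $s=\lceil\ell\rceil\le17/w^2$. Any fixed signed sum $Y$ of $s$ of these vectors has independent sub-Gaussian coordinates, and $\mathbb Ee^{d\|Y\|^2/(4s)}\le2^{d/2}$. Hence $\Pr(\|Y\|\ge2\sqrt s)\le e^{-d/2}$.

There are at most $(2N)^s<e^{d/2}$ such sums, so some choice of vectors gives them all norm below $2\sqrt s$. If $I(x)$ had $s$ elements, then $\bar x\ne0$, and a suitable signed sum would give $sw\|\bar x\|/2<2\sqrt s\|\bar x\|$. This contradicts $s\ge\ell$.

For the second claim, draw the $b_v$ uniformly. By Hoeffding's inequality, a given pair differs in fewer than $k/4$ coordinates with probability at most $e^{-k/8}\le N^{-2}$. A union bound finishes the proof. ∎

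Note that $k\le17\log N\le d$.

### A.2 Hidden Valleys

For $v\in[N]$, define
$$\Phi_v(x)=\max\big\{\langle p,x\rangle+\rho s(1-\langle a_v,x\rangle):\ \|p\|^2+s^2\le1,\ |\langle p,a_v\rangle|\le w\big\}.$$
This function is convex and $2$-Lipschitz. It takes values in $[0,3]$ on $\mathcal X$, and $\Phi_v(a_v)=w$.

**Lemma 2.** *If $v\notin I(x)$ and $\|y-x\|\le\alpha/4$, then $|\Phi_v(\bar y)-H(\bar y)|\le2\alpha$.*

*Proof.* Write $t=\langle a_v,\bar y\rangle$ and $H=H(\bar y)$. The projection and the function $H(\cdot)$ are $1$-Lipschitz, and $\alpha\le w\rho\le wH$. Therefore $|t|\le\frac w2H+\frac\alpha2\le wH$.

It follows that $(p,s)=(\bar y,\rho)/H$ is feasible, which gives $\Phi_v(\bar y)\ge H-\rho^2t/H\ge H-\alpha$. Dropping the constraint on $\langle p,a_v\rangle$ and using $|t|\le1$ gives
$$\Phi_v(\bar y)\le\sqrt{\|\bar y\|^2+\rho^2(1-t)^2}\le\sqrt{H^2+3\rho^2|t|}\le H+\tfrac32\alpha.\qquad∎$$

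For $V\subseteq[N]$, define
$$h_V(x)=H(\bar x)+\max_{v\in V}\big(\Phi_v(\bar x)-H(\bar x)-2\alpha\big)_+-\max_{v\in V}\big(H(\bar x)-\Phi_v(\bar x)-2\alpha\big)_+,$$
where an empty maximum is zero. Each $h_V$ is bounded and $7$-Lipschitz.

Set $q=0$ if $\Lambda=\log(dT)$, and $q=w^5$ otherwise. In both cases $q\ell\le\alpha$, because $\alpha\ge100w^3$. Let $\mu_u$ be the law of a set $V$ that contains $u$ and contains each other index independently with probability $q$.

Fix $x\in\mathcal X$ and draw $V\sim\mu_u$. With probability at least $1-q\ell$, we have $V\cap I(x)\subseteq\{u\}$. On this event, Lemma 2 gives $h_V(x)=h_{\{u\}}(x)$, which is within $2\alpha$ of $\Phi_u(x)$. In every case $|h_V(x)-\Phi_u(x)|\le6$. Thus
$$|\mathbb E_{V\sim\mu_u}h_V(x)-\Phi_u(x)|\le8\alpha\qquad(x\in\mathcal X). \tag{3}$$

### A.3 Making the Composition Exactly Convex

We use the regularization of Lasry and Lions [1986]. For a bounded $L$-Lipschitz function $h$ and $\lambda>0$, the function
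$$\tilde h(x)=\sup_y\inf_z\Big\{h(z)+\frac{\|z-y\|^2}{2\lambda}-\frac{\|y-x\|^2}{\lambda}\Big\}$$
is $L$-Lipschitz, has a $(2/\lambda)$-Lipschitz gradient, and is uniformly within $\lambda L^2/2$ of $h$. By the Lipschitz bound, only points with $\|z-y\|\le2\lambda L$ and $\|y-x\|\le\lambda L$ matter. So $\tilde h(x)$ depends only on the values of $h$ within distance $3\lambda L$ of $x$.

Apply this to $h_V$ with $\lambda=\alpha/100$. Then $|\tilde h_V-h_V|\le\alpha$. Since $21\lambda<\alpha/4$, Lemma 2 gives
$$u\notin I(x)\ \Longrightarrow\ \tilde h_{\{u\}}=\tilde h_\emptyset\ \text{ in a neighborhood of }x. \tag{4}$$

Let $\Psi_v$ be the Moreau envelope of $\Phi_v$ with parameter $\alpha/2$. It is convex, $2$-Lipschitz and $(2/\alpha)$-smooth, and $\Phi_v-\alpha\le\Psi_v\le\Phi_v$. By (3), the residual
$$r_v=\Psi_v-\mathbb E_{V\sim\mu_v}\tilde h_V$$
satisfies $|r_v|\le10\alpha$ on $\mathcal X$.

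Fix a smooth compactly supported $\tau:\mathbb R\to\mathbb R$ that equals the identity on $[-10,10]$, and set $\bar r_v=\alpha\tau(r_v/\alpha)$. Then $\bar r_v=r_v$ on $\mathcal X$. On all of $\mathbb R^d$, the function $\bar r_v$ is bounded by $C\alpha$, is $C$-Lipschitz, and is $(C/\alpha)$-smooth.

Fix also a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/9,\infty)$. For $(x,\theta)\in\mathbb R^d\times\mathbb R^k$, define
$$f_V(x,\theta)=\kappa\Big[\tilde h_V(x)+\sum_{v=1}^N\chi\big(\|\theta/\delta-b_v\|^2\big)\,\bar r_v(x)\Big],\qquad\kappa=c_2\frac\delta\alpha\min\{1,C_f\delta\}.$$
The summands have disjoint supports. As $\alpha\ge\delta$, the bracket has Lipschitz constant at most $C(1+\alpha/\delta)\le2C\alpha/\delta$. Its gradient has Lipschitz constant at most $C(1/\alpha+1/\delta+\alpha/\delta^2)\le3C\alpha/\delta^2$. For a small universal $c_2$, every $f_V$ is therefore $1$-Lipschitz and $C_f$-smooth.

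*Problem $u$* has outer samples $f_V$ with $V\sim\mu_u$. Its inner samples are $g_\xi(x)=(x,\xi)$, where $\xi\in\{\pm k^{-1/2}\}^k$ has independent coordinates and mean $\delta b_u$. Only the summand $v=u$ survives at $\theta=\delta b_u$, so
$$F(x)=\kappa\big[\mathbb E_{V\sim\mu_u}\tilde h_V(x)+r_u(x)\big]=\kappa\Psi_u(x)\qquad(x\in\mathcal X).$$
Hence problem $u$ belongs to $\mathcal P(C_f)$. By Lemma 2 and $H\ge\rho$, every $\hat x\in\mathcal X$ satisfies
$$u\notin I(\hat x)\ \Longrightarrow\ F(\hat x)-F(a_u)\ge\kappa(\rho-3\alpha-w)\ge\kappa\rho/2. \tag{5}$$

### A.4 No Learner Finds the Valley

Draw $u$ uniformly from $[N]$. We show that $\Pr(u\in I(\hat x))\le1/2$. We use Fano's inequality in the form
$$Q(E)\le\frac{\mathrm{KL}(Q\|Q_0)+\log2}{\log(1/Q_0(E))}. \tag{6}$$
In both cases below, the learner is given $\xi_1,\dots,\xi_m$ for free. Their divergence from uniform sign vectors is at most $mk\delta^2\le0.17\log N$.

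*Case $q>0$.* Here $\Lambda=n\log d$. Give the learner the sets $V_1,\dots,V_n$ as well. Let $Q$ be the joint law of $u$, the data and the learner's randomness. Under $Q_0$, the data are independent of $u$, the $\xi_j$ are uniform, and each $V_i$ contains every index independently with probability $q$.

Each outer sample contributes divergence $\log(1/q)\le3\log d$. Thus $\mathrm{KL}(Q\|Q_0)\le3\Lambda+0.17\log N$. The event $E=\{u\in I(\hat x)\}$ has $Q_0(E)\le\ell/N\le16d/N$. By (2), for large $C_1$, the numerator in (6) is at most $\frac14\log N$ and the denominator is at least $\frac12\log N$.

*Case $q=0$.* Here $\Lambda=\log(dT)$, and every outer sample equals $f_{\{u\}}$. Consider a reference run with the same inner samples and randomness, in which outer queries are answered using $f_\emptyset$. Let $E$ be the event that $u\in I(x)$ for the output $x$ of this run, or for the first component $x$ of one of its outer queries.

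Let $Q$ be the joint law of $u$, the inner samples and the learner's randomness. Let $Q_0$ make the $\xi_j$ uniform and independent of $u$. Then $Q_0(E)\le(T+1)\ell/N\le32dT/N\le N^{-1/2}$, and (6) gives $Q(E)\le1/2$. Outside $E$, property (4) and induction over the queries show that the true run equals the reference run. In particular, $u\notin I(\hat x)$.

In both cases, (5) yields
$$\mathcal R\ge\frac{\kappa\rho}4=\frac{c_2}4\min\{1,C_f\delta\}\,\min\Big\{\frac\delta{10w^2},\sqrt{\frac\delta w}\Big\}.$$
The last minimum equals $1$ if $w=\delta$. Otherwise it has order $\min\{D/\sqrt m,(D/m)^{1/4}\}$. This proves Theorem 1. ∎

## Appendix B Proofs of Theorems 2 and 3

### B.1 Properties of Algorithm 1

**Lemma 3.** *Algorithm 1 satisfies $\mathbb E\|u_t-g(x_t)\|\le3/\sqrt{tb}$. For any function $G$, put $e_t(y)=G(x_t)+\langle\gamma_t,y-x_t\rangle-G(y)$. Then every $x'\in\mathcal X'$ satisfies*
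$$G(x_K)-G(x')\le\frac1{\sqrt K}+\frac1K\sum_{t=1}^K\big[e_t(x')+(t-1)e_t(x_{t-1})\big]. \tag{7}$$

*Proof.* We use the identity $(t-1)(x_t-x_{t-1})=z_t-x_t$, whose right side has norm at most $2$. With $\Xi_t=\hat g_t-g$,
$$t(u_t-g(x_t))=(t-1)(u_{t-1}-g(x_{t-1}))+\Xi_t(x_t)+(t-1)(\Xi_t(x_t)-\Xi_t(x_{t-1})).$$
The last two terms form a martingale difference with $L^2$ norm at most $3/\sqrt b$. This proves the first claim.

The same identity gives
$$tG(x_t)-(t-1)G(x_{t-1})-G(x')=\langle\gamma_t,z_t-x'\rangle+e_t(x')+(t-1)e_t(x_{t-1}).$$
Sum over $t$ and apply the projected-gradient regret bound $\sum_t\langle\gamma_t,z_t-x'\rangle\le\sqrt K$. ∎

### B.2 Proof of Theorem 3

Take $\mathcal X'=\mathcal X$, $K=\min\{n,\lfloor m/2\rfloor\}$ and $b=\lfloor m/(2K)\rfloor$, so that $Kb\ge m/4$. Using a further unused inner sample $\omega$ and an unused outer sample $\nu$, set
$$\gamma_t=\nabla g_\omega(x_t)^\top\nabla f_\nu(u_t).$$
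This uses at most $m$ inner samples and $2m$ queries in total.

Conditionally on the past and on $u_t$, the mean of $\gamma_t$ is within $C_f\|u_t-g(x_t)\|$ of $\nabla F(x_t)$. Apply (7) with $G=F$ and a minimizer $x'$. By convexity, the $t$-th summand is at most $\langle\gamma_t-\nabla F(x_t),x'-z_t\rangle$, whose expectation is at most $6C_f/\sqrt{tb}$. The excess risk is thus at most
$$K^{-1/2}+12C_f/\sqrt{Kb}\le n^{-1/2}+26C_f/\sqrt m.\qquad∎$$

### B.3 Proof of Theorem 2

Set
$$K=\lceil\epsilon^{-2}\rceil,\quad b=\lfloor m/K\rfloor,\quad b'=\lfloor n/K\rfloor,\quad r=\frac1{\epsilon\sqrt m},\quad\sigma=\frac\epsilon{\sqrt d},\quad\mathcal X'=(1-3\epsilon)\mathcal X.$$
The hypotheses give
$$r\le\epsilon^2,\quad Kr\le2,\quad b^{-1/2}\le2r,\quad b'\ge n\epsilon^2/4,\quad r^2/\sigma^2=\Gamma.$$

Let $\bar F(y)=\min_{x\in\mathcal X}\{F(x)+\|y-x\|\}$. This function is convex, is $1$-Lipschitz, and equals $F$ on $\mathcal X$. With $Z\sim\mathcal N(0,I_d)$, put $G(y)=\mathbb E\bar F(y+\sigma Z)$. Then $G$ is convex and $1$-Lipschitz, and $|G-\bar F|\le\epsilon$.

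In round $t$, write $x=x_t$ and let $\hat f_t$ be the mean of $b'$ unused outer samples. Define
$$M_t(y)=\hat f_t\big(u_t+\hat g_t(y)-\hat g_t(x)\big),\qquad W_t(\Delta)=\mathbb E_ZM_t(x+\Delta+\sigma Z).$$
The function $M_t$ is $1$-Lipschitz. Below, $\Delta$ ranges over the ball of radius $r$.

**Step 1: $W_t$ approximates $G$ up to a constant.** Decompose
$$M_t-\bar F=(M_t-\hat f_t\circ g)+o_t+(F-\bar F),\qquad o_t=\hat f_t\circ g-F.$$

*The inner error.* Put $y_0=x+\sigma Z$. Since $\nabla\Xi_t$ is $2$-Lipschitz, the absolute value of the first term at $y_0+\Delta$ is at most
$$\|u_t-g(x)\|+\|\Xi_t(y_0)-\Xi_t(x)\|+r\|\nabla\Xi_t(y_0)\|_{\rm F}+r^2.$$
This bound does not depend on $\Delta$. Its expectation is at most
$$\frac3{\sqrt{tb}}+\frac{\epsilon+r}{\sqrt b}+r^2\le\frac3{\sqrt{tb}}+3\epsilon r.$$

*The outer error.* For fixed $y$, the vector $\nabla o_t(y)$ is the centered mean of $b'$ independent vectors of norm at most $1$. Its expected norm is at most $1/\sqrt{b'}$. McDiarmid's inequality gives $\Pr(\sqrt{b'}\|\nabla o_t(y)\|>1+s)\le e^{-s^2/2}$, and therefore
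$$\mathbb E\exp\big(b'\|\nabla o_t(y)\|^2/8\big)\le2e^{1/4}<e.$$
The divergence between $\mathcal N(x+\Delta,\sigma^2I)$ and $\mathcal N(x,\sigma^2I)$ is at most $\Gamma/2$. By the Donsker–Varadhan inequality, simultaneously for all $\Delta$,
$$\frac{b'}8\,\mathbb E_Z\|\nabla o_t(y_0+\Delta)\|^2\le\frac\Gamma2+\log\mathbb E_Z\exp\Big(\frac{b'}8\|\nabla o_t(y_0)\|^2\Big).$$
The outer batch is independent of $x$, so Jensen's inequality bounds the expectation of the logarithm by $1$. Integrating the gradient along segments yields
$$\mathbb E\sup_\Delta\big|\mathbb E_Z[o_t(y_0+\Delta)-o_t(y_0)]\big|\le r\sqrt{8(1+\Gamma)/b'}\le6\epsilon r.$$

*The boundary error.* The function $F-\bar F$ is $2$-Lipschitz and vanishes on $\mathcal X$. Since $\|x+\Delta\|\le1-2\epsilon$, its Gaussian smoothing has gradient norm at most $2\Pr(\|Z\|^2>4d)$ at $x+\Delta$. By Chebyshev's inequality, this is at most $1/d\le\epsilon$. The smoothing therefore differs from its value at $x$ by at most $\epsilon r$.

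Let $c_t=\mathbb E_Z[(o_t+F-\bar F)(y_0)]$. The three estimates give
$$\tau_t:=\sup_\Delta|W_t(\Delta)-G(x+\Delta)-c_t|,\qquad\mathbb E\tau_t\le\frac3{\sqrt{tb}}+10\epsilon r. \tag{8}$$

**Step 2: Evaluating $W_t$ with finitely many queries.** Let $\mathcal S$ be an $\epsilon r$-net of the ball of radius $r$, with $|\mathcal S|\le(3/\epsilon)^d$. The variable
$$Y_\Delta=\big(M_t(x+\sigma Z)-M_t(x)\big)\exp\Big(\frac{\langle Z,\Delta\rangle}\sigma-\frac{\|\Delta\|^2}{2\sigma^2}\Big)$$
has mean $W_t(\Delta)-M_t(x)$. A Gaussian change of mean gives
$$\mathbb E_ZY_\Delta^2\le e^\Gamma(\sigma^2d+4r^2)\le e^\Gamma.$$
By Chebyshev's inequality, an average of $\lceil4me^\Gamma\rceil$ copies has error at most $m^{-1/2}=\epsilon r$ with probability at least $3/4$.

Let $\hat W_t(\Delta)$ be the median of $\lceil8\log(|\mathcal S|/\epsilon)\rceil$ independent averages, using the same draws of $Z$ for every $\Delta$. By Hoeffding's inequality and a union bound, all estimates on $\mathcal S$ have error at most $\epsilon r$ with probability at least $1-\epsilon$. Call this the good event.

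Each evaluation of $M_t$ costs $b+b'$ queries. Since $\epsilon\ge1/d$, all rounds together use at most $C(n+m)md^2e^\Gamma$ queries.

**Step 3: Choosing the direction.** Take
$$\gamma_t\in\arg\max_{\|\gamma\|\le1}\ \min_{\Delta\in\mathcal S}\big\{\hat W_t(\Delta)-\langle\gamma,\Delta\rangle\big\}.$$
On the good event, comparison with the feasible choice $\gamma=\nabla G(x)$ shows that $e_t(x+\Delta)\le2(\tau_t+\epsilon r)$ for $\Delta\in\mathcal S$. The function $e_t$ is $2$-Lipschitz, so $e_t(x+\Delta)\le2\tau_t+4\epsilon r$ on the whole ball.

Set $\zeta_t=2\tau_t/r+4\epsilon$ on the good event and $\zeta_t=2$ otherwise. Since $e_t$ is concave and vanishes at $x$, in both cases
$$e_t(y)\le\zeta_t\max\{r,\|y-x\|\}\qquad\text{for all }y.$$
Using $Kr\le2$ and $(t-1)\|x_t-x_{t-1}\|\le2$, the $t$-th summand in (7) is at most $4\zeta_t$. By (8),
$$\frac1K\sum_{t=1}^K\mathbb E\zeta_t\le\frac{12}{r\sqrt{Kb}}+26\epsilon\le50\epsilon.$$
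Hence $\mathbb EG(x_K)-G(x')\le201\epsilon$ for every fixed $x'\in\mathcal X'$. Choose $x'=(1-3\epsilon)x^*$, where $x^*$ minimizes $F$ on $\mathcal X$. Replacing $G$ by $F$ costs $2\epsilon$, and replacing $x'$ by $x^*$ costs $3\epsilon$. ∎

## Appendix C Proofs of the Corollaries

**Corollary 1.** If $D\ge C_0$ and $m\le\min\{C_f^2,D\}$, Theorem 1 gives $\mathcal R\ge c$. If $D<C_0$, then $m\ge D/C_0$ holds trivially. Since $\log(dT)\le2\log T$, necessity follows.

For sufficiency, apply Theorem 3 if the minimum is $C_f^2$. Otherwise apply Theorem 2 with $\epsilon'=\epsilon/206$. For large $C_\epsilon$, we have $\Gamma\le\frac12\min\{\epsilon'^4n,\log T\}$, and all hypotheses of that theorem hold. ∎

**Corollary 2.** Put $D'=d/\log T\ge\sqrt d$. Then $D\ge D'/2\ge C_0$. The condition $m\le D'^3$ gives $D'/\sqrt m\ge(D'/m)^{1/4}$, so Theorem 1 yields the lower bound.

For the upper bound, take $\epsilon=2(D'/m)^{1/4}$. If $\epsilon>1/4$, use $\mathcal R\le1$. Otherwise, $m\le D'^3$ implies both $m\ge\epsilon^{-6}$ and $\epsilon\ge1/d$. Moreover, $\Gamma=(\log T)/16$, so the query condition holds and
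$$\epsilon^{-4}(1+\Gamma)\le m\log^2T/(8d)\le n.$$
Theorem 2 applies. ∎

**Corollary 3.** The upper bound follows from Theorem 3 and $\mathcal R\le1$. Theorem 1 gives the term $\min\{1,C_f/\sqrt m\}$ in the lower bound.

For the term $n^{-1/2}$, take $g_\omega(x)=x$ and $f_\nu(y)=\nu y_1$, where $\nu\in\{\pm1\}$ has mean $\pm1/(4\sqrt n)$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. The two excess risks sum to $1/(2\sqrt n)$ at every point, so $\mathcal R\ge c/\sqrt n$. ∎

The last row of Table 1 follows from Theorem 1 and from Theorem 2 with $\epsilon=2\max\{(d/(nm))^{1/8},n^{-1/4},m^{-1/6},d^{-1}\}$, using $\mathcal R\le1$ if $\epsilon>1/4$. For $n=m\asymp d^{3/4}$, this upper bound is $O(d^{-1/16})$. In contrast, $T\le\exp(d^{1/4})$ gives $D\gtrsim m$, and hence $\mathcal R\ge c$ by Theorem 1. This is the separation stated in the introduction.
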